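# Total variation and submodular binary MRFs: exact minimization with subquadratically many evaluations at most levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The level sets of the abstract Rudin–Osher–Fatemi (ROF) problem solve a family of binary MRF problems, indexed by a level $s$. We consider an arbitrary finite submodular energy on $N$ sites, given by an evaluation oracle and a bound $\Lambda$ on the total interaction of one site with the others. We show that, for all levels outside a set of measure $\delta\Lambda$, randomized algorithms find the exact binary minimizer with $\tilde O((N/\delta)^{6/5})$ evaluations, or in $\tilde O(\sqrt{N/\delta})$ parallel rounds. They rely on two schemes which, for all data, compute the ROF solution to within $\varepsilon\Lambda$ at every site. One uses $\tilde O(N\varepsilon^{-3/2})$ evaluations. The other uses $O(\varepsilon^{-1}\log(N/\varepsilon))$ rounds. For $N^{-1/5}\le\varepsilon\le1/100$, this number of rounds is optimal up to a constant among algorithms making polynomially many evaluations.

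## 1 Introduction

This paper concerns the cost of solving the binary problems

$$\min_{\theta\in\{0,1\}^N}\ \lambda J(\theta)+\sum_i (s-G_i)\theta_i \tag{1}$$

and the abstract version of the ROF model [22],

$$\min_{w\in\mathbb R^N}\ \lambda J(w)+\tfrac12\|w-G\|^2 . \tag{2}$$

Here $J$ is a finite, nonnegative convex function satisfying the co-area formula. Chambolle [9] showed that the level sets of the solution of (2) solve (1), and deduced that (1) has a unique solution at almost every level $s$. Related results are due to Fujishige [13], Hochbaum [15], and Darbon and Sigelle [10].

Two matters are left open in [9]. One is whether it pays to solve (1) through (2). The other is the control of iterative schemes in the $L^\infty$ norm. They are connected, since an $L^\infty$ bound tells us which labels are certainly right after thresholding. We study both for a general $J$, known only through its values on binary vectors. Problem (1) is then the general problem of submodular minimization.

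The best exact methods that we know of use about $N^2$ evaluations [16, 18]; see [12] for recent work on strongly polynomial running times. Fewer evaluations suffice for integer functions of range well below $\sqrt N$ [1, 8], and sublinearly many rounds of parallel evaluations suffice when the range is well below $N$ [7]. The energy of an image typically has range of order $N$, so neither result applies. Reductions to maximum flow [2] need a decomposition of $J$ into small terms.

We show that at most levels the solution of (1) is also much cheaper to find. Let $\Lambda$ be a known bound on $\lambda(J(e_i)+J(-e_i))$, where the $e_i$ are the coordinate vectors. For nearest-neighbour total variation in the plane, $\Lambda=8\lambda$. Outside a set of levels of measure $\delta\Lambda$, our randomized algorithms solve (1) exactly with $\tilde O((N/\delta)^{6/5})$ evaluations, or in $\tilde O(\sqrt{N/\delta})$ rounds. Some levels must be excluded from the second statement, since with polynomially many evaluations the worst case requires $\Omega(N/\log N)$ rounds [6].

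The main work is to approximate (2) to within $\varepsilon\Lambda$ at every site. The closest earlier result is Thorup's edgewise analysis of greedy tree packing [23], which is a conditional gradient method (see [14]). His argument extends to our setting and gives $\tilde O(\varepsilon^{-2})$ subgradient computations. Stochastic subgradient methods [1] have the same exponent for an energy error $\varepsilon\Lambda N$. We lower the exponent to $3/2$ for the number of evaluations, and to $1$ for the number of rounds.

From Thorup we take the idea of an exponential potential restricted to a level set of the unknown solution. We also use Nesterov's extrapolation [21], randomized smoothing [11], inexact implicit steps as in [20], and block updates as in [17]. Two points are new. Clipping the velocity makes an accelerated method compatible with the exponential potential. And, by submodularity, a fixed sample of $b$ random shifts smooths the energy down to a scale of about $1/b$, rather than $1/\sqrt b$.

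Section 2 contains the framework and the statements. The two schemes are analysed in Section 3 and applied to (1) and (2) in Section 4. Section 5 compares the bounds and proves the lower bound.

## 2 The abstract framework

### 2.1 Submodular energies

Let $V=\{1,\dots,N\}$, and write $a(S)=\sum_{i\in S}a_i$ for $a\in\mathbb R^V$. Let $f:2^V\to\mathbb R$ be submodular with $f(\emptyset)=0$. This means that the increments $f(i|S)=f(S\cup\{i\})-f(S)$, $i\notin S$, are nonincreasing in $S$.

Given $y\in\mathbb R^V$, list the sites by decreasing value of $y$, breaking ties by a fixed ordering. The *greedy vector* $g(y)$ is defined by $g_i(y)=f(i|S)$, where $S$ is the set of sites listed before $i$. It costs $N$ evaluations, which can be made simultaneously. We call a batch of simultaneous evaluations a *round*.

We use the following standard facts [3]. The Lovász extension
$$\hat f(y)=(g(y),y)=\max_{y'}\,(g(y'),y)$$
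is convex. It satisfies $\hat f(y\wedge y')+\hat f(y\vee y')\le \hat f(y)+\hat f(y')$ and $\hat f(y+c\mathbf 1)=\hat f(y)+cf(V)$. For $y\ge0$ it equals $\int_0^\infty f(\{y>t\})\,dt$.

With $f(S)=\lambda J(\mathbf 1_S)-G(S)$, problems (1) and (2) become

$$\min_{S\subseteq V}\ f_s(S):=f(S)+s|S| \tag{$P_s$}$$

and

$$\min_{w\in\mathbb R^V}\ \hat f(w)+\tfrac12\|w\|^2 . \tag{3}$$

Every submodular $f$ arises in this way: take any greedy vector for $-G$. We assume that we are given $\Lambda>0$ such that
$$f(i|\emptyset)-f(i|V\setminus\{i\})\le\Lambda\quad\text{for all } i .$$
This condition does not involve $G$.

### 2.2 Level sets

From now on $w$ denotes the solution of (3). The following lemma is essentially Proposition 2.7 of [9], in the form that we need.

**Lemma 2.1** *Let $\varphi(S)=f(S)+w(S)$.*

1. *The function $\varphi$ is nonnegative. It vanishes on $V$ and on all the sets $\{w>t\}$ and $\{w\ge t\}$.*
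2. *The smallest and largest solutions of $(P_s)$ are $\{w>s\}$ and $\{w\ge s\}$, and $\varphi$ vanishes on every solution.*
3. *$|f(i|S)+w_i|\le\Lambda$ whenever $i\notin S$.*
4. *If $\|e\|_\infty\le\rho$, every minimizer of $f_s(S)-e(S)$ lies between $\{w>s+\rho\}$ and $\{w\ge s-\rho\}$.*

*Proof.* We have $-w\in\partial\hat f(w)$. By homogeneity, $\hat\varphi\ge0$ and $\hat\varphi(w)=0$. Testing with $\pm\mathbf 1$ gives $\varphi(V)=0$. Then $\int\varphi(\{w>t\})\,dt=0$, which proves the first claim. The second follows from

$$f_s(S)=\varphi(S)+\sum_{i\in S}(s-w_i). \tag{4}$$

The third holds because $\varphi(i|\emptyset)\ge0\ge\varphi(i|V\setminus\{i\})$.

Finally, if $\varphi(E)=0$, submodularity gives $\varphi(S\cup E)\le\varphi(S)$ and $\varphi(S\cap E)\le\varphi(S)$. By (4), adding $\{w>s+\rho\}$ to $S$, or intersecting $S$ with $\{w\ge s-\rho\}$, strictly decreases $f_s-e$ unless it leaves $S$ unchanged. □

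### 2.3 Main results

Let $\varepsilon,\delta,p\in(0,1)$. Each algorithm below uses real arithmetic, and succeeds within the stated bounds with probability at least $1-p$. The symbol $\tilde O$ hides powers of $\log(2N/\varepsilon p)$ or $\log(2N/\delta p)$.

**Theorem 2.2** *For every $f$ there is a set of levels of Lebesgue measure at most $\delta\Lambda$ outside which $(P_s)$ has a unique solution, and this solution can be found*

* *(a) in $O\big(\sqrt{N/\delta}\,\log(2N/\delta p)\big)$ rounds, with $\tilde O((N/\delta)^{3/2})$ evaluations; or*
* *(b) with $\tilde O((N/\delta)^{6/5})$ evaluations.*

In particular, let $s$ be drawn uniformly from any interval of length $\sigma\Lambda$, with $\sigma\le1$. Then $\tilde O((N/\sigma)^{6/5})$ evaluations suffice with probability $0.9$. A single scalar perturbation of relative size $\sigma=N^{-2/3+c}$, $c>0$, therefore makes every instance subquadratic.

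The next two theorems have no exceptional set.

**Theorem 2.3** *A vector $z$ with $\|z-w\|_\infty\le\varepsilon\Lambda$ can be found*

* *(a) in $O\big(\varepsilon^{-1}\log(2N/\varepsilon p)\big)$ rounds, with $\tilde O(N\varepsilon^{-2})$ evaluations; or*
* *(b) with $\tilde O(N\varepsilon^{-3/2})$ evaluations.*

**Theorem 2.4** *Within either set of bounds of Theorem 2.3, up to logarithmic factors, one can find a vector $z$ which is the exact solution of (2) for some data $G'$ with $\|G'-G\|_\infty\le\varepsilon\Lambda$. In particular, for every $s$, the set $S=\{z>s\}$ satisfies*
$$f_s(S)\le f_s(S')+\varepsilon\Lambda\,|S\triangle S'|\quad\text{for all } S'\subseteq V .$$

**Theorem 2.5** *Let $N$ be large enough and $N^{-1/5}\le\varepsilon\le1/100$. Consider a randomized algorithm which makes at most $\exp(N^{1/10})$ evaluations and, on every instance, achieves $\|z-w\|_\infty\le\varepsilon\Lambda$ with probability at least $1/2$. It needs at least $(\log N)/(1000\varepsilon)-2$ rounds.*

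## 3 Algorithms

The upper bounds all follow from one separation result. In this section, $\ell=C_0\log(2N/\varepsilon p)$, where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$.

**Proposition 3.1** *Let $f$ be defined on a set $W$ of at most $N$ sites, with all its increments in $[-1,1]$. With probability at least $1-p$, each of the two methods below returns a set $S$ such that*
$$\{w\ge\varepsilon\}\subseteq S\subseteq\{w>-\varepsilon\}.$$
*The first uses $O(\ell/\varepsilon)$ rounds of $\lceil1/\varepsilon\rceil$ greedy vectors. The second uses $O(\ell^5\varepsilon^{-3/2})$ greedy vectors in all.*

Both methods maintain a position $x\in\mathbb R^W$ and a velocity $u\in[-1,1]^W$, initially zero. Each step $(x,u)\mapsto(x',u')$ satisfies $\|x'-x\|_\infty\le1$. We take $R=1$ for the first method and $R=\ell$ for the second, and set
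$$\kappa=\frac{\varepsilon}{400R},\qquad n=\lceil2\ell/\kappa\rceil .$$
After $n$ steps, the output is $S=\{x>0\}$. We denote by $\Pi$ the coordinatewise projection onto $[-1,1]$.

### 3.1 A one-sided Lyapunov function

Let $H=\{w\le-\varepsilon\}$. It suffices to show that the final $x$ is negative on $H$ with probability at least $1-p/2$. Indeed, the function $f(W\setminus S)-f(W)$ has ROF solution $-w$, and its greedy vectors are $-g(-y)$ if the rule for ties is reversed. The random shifts below have symmetric laws, so $(-x,-u)$ is a run of the same method on this function.

For $S\subseteq H$, let
$$h(S)=f(S\cup(W\setminus H))-f(W\setminus H).$$
Let $\gamma(y)\in[-1,1]^H$ be the greedy vector of $h$ at the restriction of $y$ to $H$. Then

$$h(S)\ge\varepsilon|S|,\qquad g_i(y)\ge\gamma_i(y)\quad(i\in H). \tag{5}$$

The first inequality holds because $W\setminus H$ solves $(P_{-\varepsilon})$, and the second by submodularity.

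In the rest of Section 3, sums over $i$ run over $H$ unless otherwise indicated. We write $X_i=e^{\kappa x_i}$ and $|X|=\sum_iX_i$. For $\|U\|_\infty\le R$ and a greedy vector $\gamma$ of $h$, put
$$\psi(x;\gamma,U)=\kappa^{-1}\sum_i\gamma_ie^{\kappa(x_i+U_i)},\qquad \psi(x;U)=\kappa^{-1}\hat h\big(e^{\kappa(x+U)}\big).$$
Then $\psi(x;\gamma,U)\le\psi(x;U)$. Since the exponential preserves order, equality holds for $\gamma=\gamma(x+U)$.

For $|u_i|\le1$, the number $\kappa^{-1}e^{\kappa U_i}(e^{\kappa u_i}-1+\kappa)$ is within $3\kappa R$ of $1+u_i$. Therefore

$$\psi(x+u;\gamma,U)\le(1-\kappa)\,\psi(x;\gamma,U)+\sum_iX_i\gamma_i(1+u_i)+\frac{3\varepsilon}{400}|X| . \tag{6}$$

The factors $1+u_i$ are nonnegative, so (5) will let us replace the unknown $\gamma_i$ by $g_i$. This is why the velocity is clipped.

**Lemma 3.2** *Let $\Psi(x)$ be the average of $\psi(x;U)$ under a fixed probability measure on $[-R,R]^W$, and let $K:[-1,1]\to[0,40]$. Suppose that every step satisfies, conditionally on the past,*

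$$\mathbb E\Big[\Psi(x')+\sum_iX_iK(u_i')\Big]\le(1-\kappa)\Psi(x)+\sum_iX_iK(u_i)+\frac\varepsilon8|X| . \tag{7}$$

*Then the final $x$ is negative on $H$ with probability at least $1-p/4$.*

*Proof.* Let $\mathcal L=\Psi(x)+\sum_iX_iK(u_i)$. By (5), $\hat h(Y)\ge\varepsilon\sum_iY_i$ for $Y\ge0$. Hence $\varepsilon|X|\le1.01\,\kappa\mathcal L$.

Replacing $X_i$ by $e^{\kappa x_i'}$ on the left of (7) costs at most $41\kappa|X|$. Multiplying the sum on the right by $1-\kappa$ costs at most $40\kappa|X|$. The next value $\mathcal L'$ thus satisfies
$$\mathbb E\mathcal L'\le(1-\kappa)\mathcal L+\tfrac\varepsilon3|X|\le(1-\kappa/2)\mathcal L .$$
Initially $\mathcal L\le2N/\kappa$. After $n$ steps, $\mathbb E|X|\le(3N/\varepsilon)e^{-\ell}\le p/4$, and we conclude by Markov's inequality. □

### 3.2 First method (fresh shifts)

Let $b=\lceil1/\varepsilon\rceil$. At each step, draw new independent vectors $U^1,\dots,U^b$, uniform in $[-\frac12,\frac12]^W$, and set

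$$\bar g=\frac1b\sum_{k}g(x+u+U^k),\qquad u'=\Pi\Big(u-\frac{\bar g}{20}\Big),\qquad x'=x+u' . \tag{8}$$

We check (7) for the uniform measure and $K(u)=10(1+u)^2$.

If all the coordinates of $D$ have the same sign, submodularity gives
$$\hat h(Y+D)-\hat h(Y)\le\sum_i\big[\hat h(Y+D_ie_i)-\hat h(Y)\big].$$
In general, $Y+D$ is the midpoint of $Y+2D^+$ and $Y-2D^-$. Convexity then yields
$$\hat h(Y+D)-\hat h(Y)\le\tfrac12\sum_i\big[\hat h(Y+2D_ie_i)-\hat h(Y)\big]\le\sum_iD_i\,\gamma_i(Y+2D_ie_i),$$
so that

$$\hat h(Y+D)-(\gamma(Y),Y+D)\le\sum_i|D_i|\,\big|\gamma_i(Y+2D_ie_i)-\gamma_i(Y)\big| . \tag{9}$$

Let $d=u'-u$, and let $U$ be a further independent uniform shift. We apply (9) with $Y=e^{\kappa(x+u+U)}$ and $Y+D=e^{\kappa(x'+U)}$. Here $|D_i|\le1.1\,\kappa X_i|d_i|$, and adding $2D_i$ to $Y_i$ amounts to translating $U_i$ by a fixed amount of size at most $2.1|d_i|$. As a function of $U_i$, $\gamma_i$ is monotone with total variation at most $2$. The last factor in (9) therefore has mean at most $4.2|d_i|$.

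Let $\bar\gamma=\mathbb E_U\gamma(x+u+U)$. Averaging over $U$ and using (6), we obtain

$$\Psi(x')\le(1-\kappa)\Psi(x)+\sum_iX_i\big[\bar\gamma_i(1+u_i')+5d_i^2\big]+\frac{3\varepsilon}{400}|X| . \tag{10}$$

The projection in (8) gives $(d_i+\bar g_i/20)(1+u_i')\le0$, that is,
$$\bar g_i(1+u_i')\le K(u_i)-K(u_i')-10d_i^2 .$$
By (5), $\bar\gamma_i\le\bar g_i+\xi_i$, where $\xi_i=\bar\gamma_i-\frac1b\sum_k\gamma_i(x+u+U^k)$ has mean zero and variance at most $1/b$. Moreover,
$$\xi_i(1+u_i')\le\xi_i(1+u_i)+5d_i^2+\xi_i^2/20 .$$
We insert these inequalities in (10) and take expectations. The terms in $d_i^2$ cancel, and (7) follows since $3/400+1/20<1/8$. This proves Proposition 3.1 for the first method.

### 3.3 Second method (frozen shifts)

Let $b$ be a power of two with $\ell^2\varepsilon^{-1/2}\le b<2\ell^2\varepsilon^{-1/2}$. Put $T=\lceil b\ell\rceil$ and $\beta=1-1/b$. The shifts $U^1,\dots,U^b$ are now drawn only once. Their coordinates are independent, with the logistic law $\mathbb P(U_i^k\le t)=1/(1+e^{-t})$.

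A step from $(x,u)$ has three parts.

1. Fill a table with the vectors $v^k=g(x+u+U^k)$, $k=1,\dots,b$.
2. Let $\bar v^t$ be the mean of the table after $t$ updates, and let $u^t=\Pi(u-\bar v^t/20)$. For $t=0,\dots,T-1$, choose $k$ uniformly and replace $v^k$ by $g(x+u^t+U^k)$.
3. Draw $\tau\in\{0,\dots,T-1\}$ with probabilities proportional to $\pi_t=\beta^{T-1-t}/b$. Set $x'=x+u^\tau$ and $u'=u^T$.

In all, this takes $n(b+T)=O(\ell^5\varepsilon^{-3/2})$ greedy vectors. The iterates depend on the shifts, so we need an estimate that holds at all points at once. It is proved in Section 3.4.

**Lemma 3.3** *With probability at least $1-p/4$, all the shifts lie in $[-R,R]^W$ and*
$$\frac1b\sum_k\sum_iX_i\big|\gamma_i(x+\tilde u+U^k)-\gamma_i(x+u+U^k)\big|\le C\sum_iX_i\Big(|\tilde u_i-u_i|+\frac{\ell^2}b\Big)$$
*for all $x$ with $\|x\|_\infty\le n$ and all $u,\tilde u\in[-1,1]^W$.*

We fix such shifts, and check (7) for
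$$\Psi(x)=\frac1b\sum_k\psi(x;U^k),\qquad K(u)=10\Big(1+u-\frac1{10b}\Big)^2 .$$

*A dual function.* Let $\gamma^{k,t}$ be the greedy vector of $h$ at the point where the entry $v^k$ present at time $t$ was computed. By (5), this entry is at least $\gamma^{k,t}$ on $H$. Define
$$Q_i(a)=\min_{|\zeta|\le1}\ \big[a(1+\zeta)+10(\zeta-u_i)^2\big].$$
Its derivative $Q_i'(a)=1+\Pi(u_i-a/20)$ is nonnegative, nonincreasing and $\frac1{20}$-Lipschitz. Put
$$\mathcal D_t=\frac{1-\kappa}b\sum_k\psi(x;\gamma^{k,t},U^k)+\sum_iX_i\Big[Q_i\Big(\bar v_i^t+\frac2b\Big)-\frac2b(1+u_i)\Big].$$
The translation by $2/b$ will remove the error caused by the sites outside $H$.

Comparing the minimizer in $Q_i(\bar v_i^T)$ with $\zeta=-1$, and using strong convexity, gives
$$Q_i(\bar v_i^T)\le10(1+u_i)^2-10(1+u_i')^2 .$$
By concavity, $Q_i(\bar v_i^T+2/b)\le Q_i(\bar v_i^T)+\frac2b(1+u_i')$. Hence

$$\mathcal D_T\le(1-\kappa)\Psi(x)+\sum_iX_i\big[K(u_i)-K(u_i')\big]. \tag{11}$$

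The Lipschitz bound on $Q_i'$ also gives

$$Q_i\Big(\bar v_i^t+\frac2b\Big)-\frac2b(1+u_i)\ \ge\ \bar v_i^t(1+u_i^t)+10(u_i^t-u_i)^2-\frac2b|u_i^t-u_i|-\frac1{5b^2}. \tag{12}$$

*One update.* Suppose that $k$ is chosen at time $t$. Let $v^k$ be the old entry, and let $\gamma'=\gamma(x+u^t+U^k)$. By (5), $\bar v_i^{t+1}\ge\bar v_i^t+(\gamma_i'-v_i^k)/b$. Since $Q_i$ is nondecreasing, the mean value theorem gives
$$b\Big[Q_i\Big(\bar v_i^{t+1}+\frac2b\Big)-Q_i\Big(\bar v_i^t+\frac2b\Big)\Big]\ge Q_i'(a)\,(\gamma_i'-v_i^k)$$
for some $a\in[\bar v_i^t,\bar v_i^t+4/b]$. We have $0\le1+u_i^t-Q_i'(a)\le1/(5b)$ and $\gamma_i'-v_i^k\le|\gamma_i'-\gamma_i^{k,t}|$. The right-hand side is therefore at least
$$(1+u_i^t)(\gamma_i'-v_i^k)-\frac1{5b}\,|\gamma_i'-\gamma_i^{k,t}| .$$

Introduce
$$\Phi_t=\frac1b\sum_{k,i}X_i\big|\gamma_i(x+u^t+U^k)-\gamma_i^{k,0}\big|,\qquad \Theta_t=\frac1b\sum_{k,i}X_i\big|\gamma_i^{k,t}-\gamma_i^{k,0}\big| .$$
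We apply (6) to $\gamma'$ and $u^t$, average over $k$, and use (12). Conditionally on the first $t$ updates, we find

$$\mathbb E\,\mathcal D_{t+1}\ge\beta\,\mathcal D_t+\frac1b\Big[\Psi(x+u^t)+10\sum_iX_i(u_i^t-u_i)^2-\mathcal E_t\Big], \tag{13}$$

where
$$\mathcal E_t=\frac{3\varepsilon}{400}|X|+\frac{\Phi_t+\Theta_t}{5b}+\sum_iX_i\Big(\frac2b|u_i^t-u_i|+\frac1{5b^2}\Big).$$

*Summing the errors.* We have $\Theta_0=0$ and $\mathbb E\Theta_{t+1}=\beta\,\mathbb E\Theta_t+\mathbb E\Phi_t/b$. It follows that
$$\sum_{t<T}\pi_t\,\mathbb E\Theta_t\le\frac T{\beta b}\sum_{t<T}\pi_t\,\mathbb E\Phi_t\le C\ell\sum_{t<T}\pi_t\,\mathbb E\Phi_t .$$
We bound $\Phi_t$ by Lemma 3.3, and use $(C\ell/b)|d|\le10d^2+C^2\ell^2/b^2$. This gives
$$\sum_{t<T}\pi_t\,\mathbb E\Big[\mathcal E_t-10\sum_iX_i(u_i^t-u_i)^2\Big]\le\Big(\frac{3\varepsilon}{400}+\frac{C\ell^3}{b^2}\Big)|X| .$$

We now iterate (13). The weights $\pi_t$ sum to $1-\beta^T$, and $\beta^T\le e^{-\ell}$. Also, $|\mathcal D_0|$ and $\Psi(x')$ are at most $C|X|/\kappa$. Thus
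$$\mathbb E\,\mathcal D_T\ge\mathbb E\,\Psi(x')-\Big(\frac{3\varepsilon}{400}+\frac{C\varepsilon}{\ell}+\frac{Ce^{-\ell}}\kappa\Big)|X| .$$
For $C_0$ large, the expression in parentheses is at most $\varepsilon/8$. Together with (11), this is (7). Lemma 3.2 now gives Proposition 3.1 for the second method.

### 3.4 Proof of Lemma 3.3

For $y\in\mathbb R^H$ and $r>0$, let
$$\omega_i(y,r)=h\big(i\,\big|\,\{j:y_j>y_i+r\}\big)-h\big(i\,\big|\,\{j\ne i:y_j\ge y_i-r\}\big)\in[0,2].$$
By submodularity,

$$|\gamma_i(y')-\gamma_i(y)|\le\omega_i(y,2r)\quad\text{whenever }\|y'-y\|_\infty\le r. \tag{14}$$

For $i\in B\subseteq H$, we define $\omega_i^B$ in the same way, with $j$ restricted to $B$.

*Step 1: an exponential moment.* Fix $A\subseteq B$, $y\in\mathbb R^B$ and $r$. Let $Y=y+U$, with $U$ logistic. We claim that

$$\mathbb E\exp\Big(\frac14\sum_{i\in A}\omega_i^B(Y,r)\Big)\le e^{2r|A|}. \tag{15}$$

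The function $m_i(t)=h(i\,|\,\{j\in B\setminus\{i\}:Y_j>t\})$ is nondecreasing, with values in $[-1,1]$. Hence $a_i(t)=m_i(t+r)-m_i(t)$ lies in $[0,2]$, and $\int a_i\,dt\le2r$ for every outcome. Almost surely,
$$\omega_i^B(Y,r)=a_i(Y_i)+a_i(Y_i-r).$$

Let a threshold $t$ decrease from $+\infty$, revealing each $Y_j$ as it is passed. The process $a_i(t)$ is predictable. The logistic distribution function $F$ satisfies $F'=F(1-F)$, so an unrevealed site $i$ is revealed at a rate $\nu_i(t)\le1$. The exponential supermartingale of this counting process gives
$$\mathbb E\exp\sum_{i\in A}\Big(\frac{a_i(Y_i)}2-\int_{Y_i}^\infty\big(e^{a_i(t)/2}-1\big)\nu_i(t)\,dt\Big)\le1 .$$
Since $e^{a/2}-1\le a$ on $[0,2]$, each integral is at most $2r$. Therefore
$$\mathbb E\exp\Big(\frac12\sum_{i\in A}a_i(Y_i)\Big)\le e^{2r|A|}.$$

The same bound holds for $a_i(Y_i-r)$. To see this, let the threshold increase from $-\infty$ and use the left-continuous version of $a_i(t-r)$. It is determined by the sites below $t$, and the rates are again at most $1$. The Cauchy–Schwarz inequality now gives (15).

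*Step 2: a uniform bound.* Let $\Gamma$ be the set of multiples of $1/b$ in $[-n-2,n+2]$. Consider all quadruples $(A,B,y,r)$ with $A\subseteq B\subseteq H$, $y\in\Gamma^B$ and $r\in\Gamma\cap(0,4]$. For $C_0$ large, at most $e^{\ell m}$ of them have $|B|=m\ge1$. By (15) and the independence of the shifts, the inequality

$$\frac1b\sum_k\sum_{i\in A}\omega_i^B(y+U^k,r)\le8r|A|+\frac{8\ell}b|B| \tag{16}$$

fails for a given quadruple with probability at most $e^{-2\ell m}$. Some shift leaves $[-R,R]^W$ with probability at most $2Nb\,e^{-\ell}$. So, with probability at least $1-p/4$, none of these events occurs. We assume this from now on.

Let $y\in\Gamma^H$, $A\subseteq H$ and $t\in\mathbb R$. We apply (16) to the sets $A\cap\{y\ge t\}$ and $B=\{y\ge t-2R-4\}$. For $i$ in the first set, $\omega_i^B(y+U^k,r)=\omega_i(y+U^k,r)$. Integrating against $\kappa e^{\kappa t}\,dt$, we obtain

$$\frac1b\sum_k\sum_{i\in A}e^{\kappa y_i}\,\omega_i(y+U^k,r)\le8r\sum_{i\in A}e^{\kappa y_i}+\frac{C\ell}b\sum_{i\in H}e^{\kappa y_i}. \tag{17}$$

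*Step 3: moving a set of sites.* All the points below, shifted or not, lie within $R+2$ of $x$ in each coordinate. Their exponential weights are therefore within a factor $2$ of $X$.

Let $y\in\Gamma^H$, $r\in\Gamma\cap(0,2]$, $Y=y+U^k$ and $Y'=Y+r\mathbf 1_A$. The difference $c=\gamma(Y')-\gamma(Y)$ is nonpositive outside $A$, by submodularity. The maximality of the greedy vector gives $(c,e^{\kappa Y'})\ge0$. Hence
$$\sum_{i\in H}e^{\kappa Y_i'}|c_i|\le2\sum_{i\in A}e^{\kappa Y_i'}|c_i| .$$
With (14) and (17), this yields

$$\frac1b\sum_{k,i}X_i\big|\gamma_i(y+r\mathbf 1_A+U^k)-\gamma_i(y+U^k)\big|\le Cr\sum_{i\in A}X_i+\frac{C\ell}b|X| . \tag{18}$$

Round $x+u$ and $x+\tilde u$ to points $y,\tilde y\in\Gamma^H$. By (14) and (17), this changes the left-hand side in the lemma by at most $C\ell|X|/b$. Expand $(\tilde y-y)^+$ in base two as $\sum_r r\mathbf 1_{A_r}$, with $r\in\{1/b,2/b,4/b,\dots,2\}$. This leads from $y$ to $y\vee\tilde y$ in at most $\ell$ moves of the type (18). We do the same from $\tilde y$. Adding all these estimates proves the lemma. □

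## 4 From separation to minimization

As in the dyadic algorithm of [9, 10], we discard the sites whose label is known. For $A\subseteq B$, the *reduced function* at level $s$ is $S\mapsto f_s(A\cup S)-f_s(A)$, defined on the subsets of $B\setminus A$. It admits the same bound $\Lambda$.

**Lemma 4.1** *Let $0<\rho\le\Lambda$. Suppose that $A\subseteq\{w>s+\rho\}$, that $\{w\ge s-\rho\}\subseteq B$, and that $|w_i-s|\le4\Lambda$ on $B\setminus A$. One application of Proposition 3.1 on $B\setminus A$, with $\varepsilon=\rho/(5\Lambda)$, gives a set $S$ such that*
$$\{w\ge s+\rho\}\subseteq S\subseteq\{w>s-\rho\}.$$

*Proof.* For $|t|\le\rho$, all the solutions of $(P_{s+t})$ lie between $A$ and $B$. Let $w'$ be the ROF solution of the reduced function. By Lemma 2.1, the conditions $w_i'\ge\rho$ and $w_i\ge s+\rho$ are equivalent on $B\setminus A$. So are $w_i'>-\rho$ and $w_i>s-\rho$. By the same lemma, the increments of the reduced function are bounded by $5\Lambda$. We divide it by $5\Lambda$, which divides $w'$ by $5\Lambda$, and add $A$ to the output of Proposition 3.1. □

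Below, the failure probability is shared equally among the calls. This only affects the constants in front of the logarithms.

### 4.1 Proof of Theorem 2.3

For any greedy vector $g$, the vector $z=-g$ is within $\Lambda$ of $w$. We show how to halve an error bound $\|z-w\|_\infty\le\Delta\le\Lambda$.

For $j\in\mathbb Z$, let
$$s_j=j\Delta/2,\qquad A_j=\{z>s_j+2\Delta\},\qquad B_j=\{z\ge s_j-2\Delta\}.$$
Lemma 4.1 applies with $\rho=\Delta/4$ and gives sets $S_j$. Nothing needs to be computed when $A_j=B_j$. The remaining calls run in parallel, and each site takes part in at most nine of them.

If $j$ is the largest index with $i\in S_j$, then $s_j-\Delta/4<w_i<s_{j+1}+\Delta/4$. Hence $z_i'=s_j+\Delta/4$ is within $\Delta/2$ of $w_i$. We repeat until $\Delta\le\varepsilon\Lambda$. The cost bounds of the successive stages form geometric series, dominated by their last terms. □

### 4.2 Proof of Theorem 2.2

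Call a level $s$ *regular* if

$$\#\{i:|w_i-s|\le t\}\le\frac{6Nt}{\delta\Lambda}\quad\text{for all } t>0 . \tag{19}$$

For a measure $\mu$ on $\mathbb R$, the Hardy–Littlewood inequality states that $\sup_t\mu([s-t,s+t])/2t$ exceeds $a$ on a set of measure at most $3\mu(\mathbb R)/a$. We apply it to the counting measure of the $w_i$. The levels that are not regular thus have measure at most $\delta\Lambda$.

Let $s$ be regular. We maintain sets $A,B$ and a scale $\Delta$ such that
$$A\subseteq\{w>s+\Delta\},\qquad\{w\ge s-\Delta\}\subseteq B,\qquad |w_i-s|\le3\Delta\ \text{ on }B\setminus A .$$
We start from $\Delta=\Lambda$, $A=\{-g>s+2\Lambda\}$ and $B=\{-g\ge s-2\Lambda\}$, where $g$ is a greedy vector. Lemma 4.1, at the levels $s+3\Delta/4$ and $s-3\Delta/4$ with $\rho=\Delta/4$, gives the new $A$ and the new $B$ for the scale $\Delta/2$.

By (19), $|B\setminus A|\le18N\Delta/(\delta\Lambda)$. A stage therefore takes $\tilde O\big((N/\delta)(\Lambda/\Delta)\big)$ evaluations with the first method, and $\tilde O\big((N/\delta)(\Lambda/\Delta)^{1/2}\big)$ with the second. We stop when $\Delta\le\varepsilon\Lambda$, for an $\varepsilon$ chosen below. There remain $k\le18N\varepsilon/\delta$ sites.

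By (19) again, $|w_i-s|\ge\eta:=\delta\Lambda/(6N)$ for all $i$. So, by (4), the solution of $(P_s)$ is unique, and every other set has an energy larger by at least $\eta$.

We finish with Vaidya's cutting plane method [24]. It minimizes a convex function on $[0,1]^k$ to within $\alpha$ times its oscillation, using $O(k\log(2k/\alpha))$ values and subgradients and polynomially many arithmetic operations. The Lovász extension of the reduced function has oscillation at most $4\Lambda k$. Hence $O(k\log(2N/\delta))$ greedy vectors give a point whose value is within $\eta/2$ of the minimum. By the co-area formula, one of its level sets is the exact solution.

With the second method, the number of evaluations is
$$\tilde O\big((N/\delta)\,\varepsilon^{-1/2}+(N\varepsilon/\delta)^2\big),$$
and $\varepsilon=(\delta/N)^{2/5}$ gives (b). With the first method, the number of rounds is of order $1/\varepsilon+N\varepsilon/\delta$ times a logarithm, and $\varepsilon=(\delta/N)^{1/2}$ gives (a). □

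### 4.3 Proof of Theorem 2.4

The statement is similar in spirit to the computation of fair cuts in graphs [19]. Our proof opens a gap in the values of the ROF solution.

**Lemma 4.2** *Let $0<\rho\le\Lambda$ and $q=\lfloor\log_2N\rfloor+1$. With $q+1$ applications of Theorem 2.3 at accuracy $\Delta=\rho/(8q)$, one can find a vector $e$ with $\|e\|_\infty\le\rho$ and an exact minimizer of $f(S)-e(S)$.*

*Proof.* We keep a current function $f$ with ROF solution $w$, an approximation $z$ of $w$ within $\Delta$, and a level $t$, initially $0$. Let $Z=\{|w-t|\le\Delta\}$. Put $a_i=5\Delta$ if $z_i>t$ and $a_i=-5\Delta$ otherwise. Let $f'=f-a$, with ROF solution $w'$.

The difference $f'_{t+6\Delta}-f_{t+\Delta}$ is nonnegative, and it vanishes on the subsets of $\{w>t+\Delta\}$. The two functions thus have the same smallest minimizer, that is, $\{w'>t+6\Delta\}=\{w>t+\Delta\}$. By symmetry, $\{w'<t-6\Delta\}=\{w<t-\Delta\}$. Hence $\{|w'-t|\le6\Delta\}=Z$.

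Compute $z'$ within $\Delta$ of $w'$. The two sets $\{|z'-t'|\le2\Delta\}$, for $t'=t\pm3\Delta$, are disjoint subsets of $Z$. We choose the $t'$ that gives the smaller one. Then $\{|w'-t'|\le\Delta\}$ has at most $|Z|/2$ elements.

After $q$ such steps $Z$ is empty, so $\{z>t\}=\{w>t\}$ minimizes the current $f_t$. Each step has changed the linear coefficients of $f_t$ by at most $8\Delta$. □

To prove the theorem, let $\rho=\varepsilon\Lambda/4$, and compute $z^0$ within $\rho$ of $w$. Put
$$s_j=5j\rho,\qquad A_j=\{z^0>s_j+2\rho\},\qquad B_j=\{z^0\ge s_j-2\rho\}.$$
Since $B_{j+1}\subseteq A_j$, the sets $B_j\setminus A_j$ are disjoint. We apply Lemma 4.2 in parallel to the corresponding reduced functions.

The perturbations combine into a single vector $e$ with $\|e\|_\infty\le\rho$. We obtain nested sets $S_j$ which minimize $f_{s_j}-e$ between $A_j$ and $B_j$. By the last part of Lemma 2.1, they are global minimizers.

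Set $z_i=(s_j+s_{j+1})/2$ on $S_j\setminus S_{j+1}$. Let $w'$ be the ROF solution of $f-e$, so that $\|z-w'\|_\infty\le5\rho/2$. By Lemma 2.1, the function $\varphi'=f-e+w'$ is nonnegative and vanishes on $V$ and on every $S_j$. Hence $\hat\varphi'\ge0$ and $\hat\varphi'(z)=0$, and $z$ minimizes $\hat\varphi'(y)+\frac12\|y-z\|^2$. Up to a constant, this is (2) with the data $G'=G+e+z-w'$, and $\|G'-G\|_\infty\le4\rho$. □

### 4.4 TV minimization on a graph

For the total variation itself, neither sampling nor cutting planes are needed.

**Corollary 4.3** *Let $J(w)=\sum_{i<j}\alpha_{ij}|w_i-w_j|$ with $\alpha_{ij}\ge0$, on a graph with $m$ vertices and edges in all. Outside a set of levels of measure at most $\delta\Lambda$, problem (1) can be solved exactly and deterministically in $O\big((m/\delta)\log^2(2m/\delta)\big)$ arithmetic operations.*

*Proof.* For a reduced function on $W$, and before normalization, the mean of $g_i(y+U)$ over the uniform shift is a constant plus $\lambda\sum_{j\in W}\alpha_{ij}\chi(y_i-y_j)$. Here $\chi(t)=2t-t|t|$ on $[-1,1]$ and $\chi(t)=\operatorname{sign}t$ elsewhere. We use this mean as $\bar g$ in (8). The proof of Section 3.2 applies with $\xi=0$, and since the scheme is deterministic it cannot fail.

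In (19), we count each site with multiplicity one plus its degree, and replace $N$ by $2m$. Each stage of Section 4.2 then takes $O((m/\delta)\log(2m/\delta))$ operations. After $O(\log(2m/\delta))$ stages, $B\setminus A$ is empty. □

By comparison, the algorithm of [4] handles every level in time $m^{1+o(1)}$ for polynomially bounded integer capacities, by much more elaborate means.

## 5 Comparisons

Table 1 collects the bounds for a general $J$. Logarithmic factors are omitted.

| method | guarantee | evaluations | rounds |
|---|---|---|---|
| cutting planes [18] | exact, every level, integer values | $N^2$ | $N$ |
| Theorem 2.2(a) | exact, outside measure $\delta\Lambda$ | $(N/\delta)^{3/2}$ | $(N/\delta)^{1/2}$ |
| Theorem 2.2(b) | exact, outside measure $\delta\Lambda$ | $(N/\delta)^{6/5}$ | $(N/\delta)^{3/5}$ |
| conditional gradient, as in [23] | error $\varepsilon\Lambda$ at each site | $N\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
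| Theorem 2.3(a) | error $\varepsilon\Lambda$ at each site | $N\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| Theorem 2.3(b) | error $\varepsilon\Lambda$ at each site | $N\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}$ |

Table 1: Cost of the binary and ROF problems

It remains to compare Theorem 2.3(a) with all other algorithms. We adapt the construction of Chakrabarty, Chen and Khanna [5], which uses two interlaced families of nested constraints. We let the layers shrink geometrically, which produces the factor $\log N$.

*Proof of Theorem 2.5.* Let $\alpha=10\varepsilon$ and $L=\lfloor(\log N)/(100\alpha)\rfloor$. Put $m_0=N$ and $m_{t+1}=\lfloor(1-2\alpha)m_t\rfloor$. For large $N$ and $t<L$, we have $m_{t+1}\ge e^{-5\alpha}m_t$, so that $m_L\ge N^{0.95}$.

Let $V=V_0\supset V_1\supset\dots\supset V_L$ be a uniformly random chain with $|V_t|=m_t$. With $c=\alpha m_L/4$, define
$$d_t(S)=|S\cap V_t|-\frac{m_t}2-c,\qquad f(S)=|S|-\sum_{\nu=0,1}\ \max_{t\in I_\nu}\,d_t(S)^+ .$$
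Here $I_\nu$ consists of $L$ and the indices $t<L$ of parity $\nu$. For $t\le t'$, we have
$$d_t(S)+d_{t'}(S')\le d_t(S\cup S')+d_{t'}(S\cap S'),$$
and this remains true if we include the function $d_\infty=0$. Hence $f$ is submodular. Its increments lie in $[-1,1]$, and we take $\Lambda=2$.

*The solution determines $V_L$.* Let $a^\nu$ be the vector which is constant on $V_L$ and on each layer $V_t\setminus V_{t+1}$, and satisfies
$$a^\nu(V_t)=\frac{m_t}2+c+\begin{cases}0&\text{if } t\in I_\nu,\\ \alpha(m_t-m_L)&\text{otherwise.}\end{cases}$$
Its coordinates lie in $[0,1]$, because $m_t-m_{t+1}\ge2\alpha m_t$. It follows that $d_t(S)^+\le|S|-a^\nu(S)$ for $t\in I_\nu$. Thus
$$f(S)\ge a^0(S)+a^1(S)-|S|=\alpha\,|S\setminus V_L|+\tfrac\alpha2\,|S\cap V_L| .$$
On the other hand, $f(V_L)\le2c=\alpha m_L/2$. So $V_L$ is the only solution of $(P_s)$ for $-\alpha<s<-\alpha/2$. Hence $w\ge-\alpha/2$ on $V_L$ and $w\le-\alpha$ elsewhere. Any $z$ within $\varepsilon\Lambda=\alpha/5$ of $w$ satisfies $\{z>-3\alpha/4\}=V_L$.

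*Each round reveals one more set.* We add an initial round that computes a greedy vector, so that the data $G$ may be regarded as known. Suppose that there are then at most $L-1$ rounds. We simulate the algorithm, answering round $j$ with the function obtained from $f$ by keeping only the indices $t\le j$. The queries of round $j$ then depend only on $V_0,\dots,V_{j-1}$ and on the random choices of the algorithm.

Let $S$ be such a query, $t>j$, and $t_0\in\{j-1,j\}$. Given $S$ and $V_0,\dots,V_{t_0}$, the set $V_t$ is uniform among the subsets of $V_{t_0}$ of size $m_t$. The inequality
$$d_t(S)\le\frac{m_t}{m_{t_0}}\,d_{t_0}(S)$$
holds unless $|S\cap V_t|$ exceeds its mean by $c(1-m_t/m_{t_0})\ge2\alpha c\ge50N^{0.55}$. By Hoeffding's inequality, this has probability at most $\exp(-5000N^{0.1})$.

Each $I_\nu$ contains one of the two values of $t_0$. By a union bound, all the simulated answers therefore agree with $f$, with probability $1-o(1)$. But the simulated output depends on the chain only through $V_0,\dots,V_{L-1}$, so it identifies $V_L$ with probability at most $1/m_{L-1}$. The original algorithm must thus use at least $L-1$ rounds. □

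## 6 Conclusion

For a general submodular regularizer, passing through the ROF problem gives the exact solution of the binary MRF at most levels, with far fewer evaluations than the known worst-case methods. For $N^{-1/5}\le\varepsilon\le1/100$ and polynomially many evaluations, the number of rounds needed for a pointwise error $\varepsilon\Lambda$ is of order $\varepsilon^{-1}\log N$.

We do not know whether the exponent $3/2$ in Theorem 2.3(b) is optimal. By Section 4.2, a version of Proposition 3.1 with $\tilde O(1/\varepsilon)$ greedy vectors would give $\tilde O(N/\delta)$ evaluations at all regular levels. Our results do not improve the cost of exact minimization at the exceptional levels. The constants have not been optimized, and the schemes have not been tested numerically.
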